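\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of the CUSUM Guarantees\\ for Online Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Madrid Padilla, Wang and Rinaldo bounded the false alarm probability and the detection delay of a CUSUM scan for a change in the mean of independent sub-Gaussian observations. We give a one-page proof of their main theorem, with the same assumptions and the same threshold. It uses only the inequalities of Jensen and Markov and a union bound. It lowers the error probability from $\alpha$ to $\alpha^3$ and makes the constants explicit. We exclude one degenerate case, a change right after the first observation, and show that the original delay bound is false there.
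\end{abstract}

\section{Introduction}\label{sec-intro}

A stream of real observations is monitored for a shift in its mean. Neither the two means nor the time of the shift is known. A monitoring rule should stay silent before the shift and raise an alarm soon after it. Theorem~1 of \cite{yu2020} shows that a CUSUM scan with an explicit threshold does both, and this note gives a simpler proof of that theorem. The model is theirs.

\begin{assumption}\label{a1}
The variables $X_1,X_2,\ldots$ are independent with means $f_1,f_2,\ldots$, and there is a $\sigma>0$ such that $\|X_i\|_{\psi_2}\le\sigma$ for every $i$.
\end{assumption}

Here $\|X\|_{\psi_2}=\inf\{u>0:\E e^{X^2/u^2}\le2\}$. By monotone convergence, the condition says that $\E e^{X_i^2/\sigma^2}\le2$. It is imposed on $X_i$ itself, which is not centred.

\begin{assumption}\label{a2}
For some integer $\Delta\ge1$, the means are constant on $\{1,\ldots,\Delta\}$ and on $\{\Delta+1,\Delta+2,\ldots\}$, and the jump $\kappa=|f_{\Delta+1}-f_\Delta|$ is positive.
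\end{assumption}

Probabilities under this model are written $\PP_\Delta$, and $\Delta=\infty$ means that all the means are equal. The target false alarm probability is $\alpha\in(0,1)$.

The proof has three parts.
\begin{itemize}
\item Jensen's inequality, applied to one convex function, turns Assumption~\ref{a1} into a Gaussian bound on the moment generating function of $X_i-f_i$. There is no symmetrisation and no case analysis.
\item The constant in that bound makes the union bound over all CUSUM statistics telescope at the original threshold. This replaces the peeling argument of \cite{yu2020} and its iterated-logarithm boundary.
\item The delay bound comes from evaluating one CUSUM statistic. This replaces their optimisation over split points and the implicit inequality for the delay that results from it.
\end{itemize}

Section~\ref{sec-lit} reviews earlier proofs. Section~\ref{sec-main} states the procedure and the theorem, and Section~\ref{sec-disc} comments on the argument. The complete proof is in Appendices~\ref{app-a} and~\ref{app-b}.

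\subsection{Relevant literature}\label{sec-lit}

CUSUM monitoring goes back to \cite{page1954}, and its optimality theory to \cite{lorden1971}. For sub-Gaussian data with both means unknown, \cite{maillard2019} obtained non-asymptotic guarantees by the method of mixtures. \cite{huang2025} and \cite{saha2026} give later results for other thresholds or detectors. We know of no proof of the present theorem, at its stated threshold, other than that of \cite{yu2020}, whose arXiv numbering we follow. That proof takes the Gaussian tail bound for the CUSUM noise as given and does not derive it from Assumption~\ref{a1}. It also omits the rounding of the delay to an integer. Both steps are included here.

The closest later work, and the shortest related argument we know, is Theorem~1 of \cite{moen2025}. It treats a CUSUM scan on a geometric grid, using a direct union bound and a single time $t\le2\Delta$. \cite{tang2026} follow the same outline for heavy-tailed data, with telescoping weights, and \cite{yu2020} themselves use union bounds for their variant procedures. We claim no novelty for this outline. However, Moen imports the general Hoeffding inequality of \citet[Theorem~2.6.3]{vershynin2018}, so his threshold carries an unspecified, sufficiently large constant. His argument therefore does not give the theorem below, in which the constant is fixed at $2^{3/2}$.

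At that threshold, the work lies in passing from the Orlicz norm to a small enough variance factor $v$, meaning that $\E e^{\lambda(X-\E X)}\le e^{v\lambda^2/2}$ for all $\lambda$. For \emph{centred} $X$ with $\|X\|_{\psi_2}\le1$, \cite{li2024} obtains $v=\frac32\sqrt{\log2}$ by splitting the range of $\lambda$. \cite{leskela2025} obtain the sharp value $v=\log 2$ by a reduction to two-point laws. The usual centring inequality doubles the norm, and with either constant the union bound then diverges. The weighted Pinsker inequality of \cite{bolley2005} needs no centring and gives $v=1+\log2$, with which the union bound succeeds only for small $\alpha$.

Lemma~\ref{lem-mgf} gives $v=4/3$ without centring, in a few lines, and is the new ingredient of this note. Its method, comparing two Jensen gaps through second derivatives, is classical \citep[e.g.][]{mercer1999}. The second derivative of the same combination of $e^{x^2}$ and $e^{\lambda x}$ is used by \citet[Lemma~2.8]{leskela2025} to count zeros. None of the results cited in this section is used in the proof.

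\section{Detection delay and type I error controls}\label{sec-main}

It is convenient to describe the CUSUM statistic by its weights.

\begin{definition}\label{def-cusum}
For integers $1\le s<t$, let
\[
a_l=\Big(\frac{t-s}{ts}\Big)^{1/2}\quad(1\le l\le s),\qquad
a_l=-\Big\{\frac{s}{t(t-s)}\Big\}^{1/2}\quad(s<l\le t).
\]
The CUSUM statistic is $\widehat D_{s,t}=|\sum_{l=1}^t a_lX_l|$, and its noiseless counterpart is $D_{s,t}=|\sum_{l=1}^t a_lf_l|$.
\end{definition}

Direct substitution gives the only facts about these weights that we need:
\begin{equation}\label{eq-facts}
\sum_{l=1}^t a_l^2=1,\qquad
D_{s,t}=0\ \text{ for } t\le\Delta,\qquad
D_{\Delta,t}^2=\kappa^2\,\frac{\Delta(t-\Delta)}{t}\ \text{ for } t>\Delta.
\end{equation}

\begin{algorithm}[ht]
\begin{algorithmic}
\Require observations $X_1,X_2,\ldots$ and thresholds $b_2,b_3,\ldots$
\For{$t=2,3,\ldots$}
  \If{$\max_{1\le s<t}\widehat D_{s,t}>b_t$}
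    \State stop and return $\widehat t=t$
  \EndIf
\EndFor
\end{algorithmic}
\caption{The CUSUM scan of \cite{yu2020}. If it never stops, $\widehat t=\infty$.}\label{alg}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg}}

The delay bound needs enough signal before the change.

\begin{assumption}\label{a3}
For a constant $C_{\mathrm{SNR}}>132$, we have $\Delta\kappa^2\sigma^{-2}\ge C_{\mathrm{SNR}}\log(\Delta/\alpha)$.
\end{assumption}

\begin{theorem}\label{thm}
Suppose Assumption~\ref{a1} holds. Let $\alpha\in(0,1)$, and let $\widehat t$ be the output of Algorithm~\ref{alg} with
\[
b_t=2^{3/2}\sigma\log^{1/2}(t/\alpha).
\]
\begin{enumerate}
\item[(i)] If $\Delta=\infty$, then $\PP_\infty\{\widehat t<\infty\}<\alpha^3$.
\item[(ii)] Under Assumption~\ref{a2}, $\PP_\Delta\{\widehat t\le\Delta\}<\alpha^3$ for every $\Delta\ge1$.
\item[(iii)] Under Assumptions~\ref{a2} and~\ref{a3}, for every $\Delta\ge2$ and with $C_d=132<C_{\mathrm{SNR}}$,
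\[
\PP_\Delta\Big\{\Delta<\widehat t\le\Delta+C_d\,\frac{\sigma^2\log(\Delta/\alpha)}{\kappa^2}\Big\}>1-\alpha^3.
\]
\end{enumerate}
\end{theorem}

Since $\alpha^3<\alpha$, this gives Theorem~1 of \cite{yu2020} in every case in which that theorem is true, as the next remark shows.

\begin{remark}
The original statement does not exclude $\Delta=1$ from (iii), but it is false there for any constants $C_d<C_{\mathrm{SNR}}$. Indeed, the signal-to-noise condition then bounds the permitted delay by $C_d/C_{\mathrm{SNR}}<1$, so the event in (iii) is empty. The hypotheses can nevertheless be met: take $X_1=0$, $X_i=\sigma/2$ for $i\ge2$, and $\alpha$ close to $1$. The exception is harmless. Lemma~\ref{lem-mgf} gives $\kappa^2\le4\sigma^2\log2$, so Assumption~\ref{a3} already forces $\Delta\ge2$ whenever $\alpha\le0.97$.
\end{remark}

\subsection{Variations}

One may prefer to assume that $\|X_i-f_i\|_{\psi_2}\le\sigma$, or that $X_i$ has variance factor $\sigma^2$. In both cases $X_i$ has variance factor $\frac43\sigma^2$, in the first by Lemma~\ref{lem-mgf}. The proof then applies unchanged except for its last two sentences. As $\kappa$ can now be arbitrarily large, the delay bound takes the rounded form $\lfloor128\sigma^2\kappa^{-2}\log(\Delta/\alpha)\rfloor+1$.

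The proof also covers Corollary~5 of \cite{yu2020} for $\Delta\ge2$. There the scan is restricted to splits for which $t-s$ is a power of two not exceeding $t/2$. In Step~2 of Appendix~\ref{app-b}, let $m$ be the least power of two above $128x$. Since $x\ge1/4$, we have $m\le256x$. If $C_{\mathrm{SNR}}>256$, then $m\le\Delta$, so the pair $(\Delta,\Delta+m)$ is scanned. Theorem~\ref{thm} follows for this procedure with $C_d=256$.

\section{Discussion}\label{sec-disc}

With variance factor $v\sigma^2$, the union bound at the threshold $b_t$ is $2\sum_{t\ge2}(t-1)(\alpha/t)^{4/v}$. It diverges for $v\ge2$, which is why an unspecified absolute constant cannot be used. For $v=4/3$ the exponent is $3$ and a telescoping series dominates the sum. Peeling therefore plays no role in this theorem. We do not claim that the constants $4/3$ and $132$ are optimal.

\appendix

\section{Concentration inequalities}\label{app-a}

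\begin{lemma}\label{lem-mgf}
Let $\E e^{X^2}\le2$ and $\mu=\E X$. Then $\mu^2\le\log2$, and $\E e^{\lambda(X-\mu)}\le e^{2\lambda^2/3}$ for all $\lambda\in\mathbb R$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $z:=e^{\mu^2}\le2$. Put $K=\frac12\lambda^2e^{\lambda^2/4}$. The function $h(y)=Ke^{y^2}-e^{\lambda y}$ is convex, because
\[
h''(y)\ge\lambda^2\big(e^{y^2+\lambda^2/4}-e^{\lambda y}\big)\ge0.
\]
Hence $\E h(X)\ge h(\mu)$, which gives $\E e^{\lambda X}\le e^{\lambda\mu}+K(2-z)$. Multiply by $e^{-\lambda\mu}$. Since $-\lambda\mu\le2\mu^2+\lambda^2/8$, and $z^2(2-z)\le32/27$ on $[0,2]$ with the maximum at $z=4/3$, we obtain
\[
\E e^{\lambda(X-\mu)}\le1+Ke^{\lambda^2/8}z^2(2-z)\le1+\tfrac89\,w\,e^{9w/16},\qquad w=\tfrac23\lambda^2.
\]
For $n\ge1$, the coefficient of $w^n/n!$ on the right is $\frac89n(\frac9{16})^{n-1}$. It equals $\frac89$ at $n=1$, equals $1$ at $n=2$, and decreases afterwards. So the right side is at most $e^w$.
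\end{proof}

\begin{lemma}\label{lem-union}
Under Assumption~\ref{a1}, the event
$\mathcal B=\{|\widehat D_{s,t}-D_{s,t}|\le b_t\text{ for all }1\le s<t\}$
has probability greater than $1-\alpha^3$.
\end{lemma}

\begin{proof}
By scaling, take $\sigma=1$. Fix $s<t$ and let $Z=\sum_{l=1}^ta_l(X_l-f_l)$, so that $|\widehat D_{s,t}-D_{s,t}|\le|Z|$. Independence, Lemma~\ref{lem-mgf} and $\sum_l a_l^2=1$ give $\E e^{\lambda Z}\le e^{2\lambda^2/3}$. Markov's inequality with $\lambda=\pm3b_t/4$ then gives
\[
\PP\{|Z|>b_t\}\le2e^{-3b_t^2/8}=2\alpha^3/t^3.
\]
Summing over all pairs $(s,t)$,
\[
\PP(\mathcal B^c)\le\alpha^3\sum_{t\ge2}\frac{2(t-1)}{t^3}<\alpha^3\sum_{t\ge2}\frac{2}{t(t+1)}=\alpha^3.\qedhere
\]
\end{proof}

\section{Proof of the main result}\label{app-b}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{lem-union}, it suffices to argue on the event $\mathcal B$.

\medskip\noindent
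Step 1. For $s<t\le\Delta$ we have $D_{s,t}=0$, so $\widehat D_{s,t}\le b_t$ and no alarm is raised at time $t$. This proves (i), (ii) and the inequality $\Delta<\widehat t$ in (iii).

\medskip\noindent
Step 2. In the setting of (iii), put
\[
x=\sigma^2\kappa^{-2}\log(\Delta/\alpha),\qquad m=\lfloor128x\rfloor+1,\qquad t=\Delta+m.
\]
Assumption~\ref{a3} gives $128x<\Delta$, so $m\le\Delta$ and $t\le2\Delta$. As $\Delta\ge2$, it follows that $t/\alpha\le(\Delta/\alpha)^2$. By \eqref{eq-facts},
\[
D_{\Delta,t}^2=\frac{\kappa^2\Delta m}{t}\ge\frac{\kappa^2m}{2}>64\sigma^2\log(\Delta/\alpha)\ge32\sigma^2\log(t/\alpha)=4b_t^2.
\]
Thus $\widehat D_{\Delta,t}\ge D_{\Delta,t}-b_t>b_t$, and so $\widehat t\le\Delta+m$. Finally, Lemma~\ref{lem-mgf} gives $f_i^2\le\sigma^2\log2$, whence $\kappa^2\le4\sigma^2\log2$ and $x\ge1/4$. Therefore $m\le128x+1\le132x$.
\end{proof}

\end{document}
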